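\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\dto}{\overset{D}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Interaction Order and the Noise of the Exponential Mechanism,\\
with Applications to Hilbert Spaces and Functional PCA}
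\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awan, Kenney, Reimherr and Slavkovi\'c proved a Central Limit Theorem (CLT) for the
exponential mechanism with a smooth, strongly convex loss. It shows that the privacy
noise is as large as the sampling error, and they asked which property of the objective
function would make it smaller. We show that under $\ep$-Differential Privacy the best
possible noise is determined by the \emph{order} $r$ of the objective, the largest number
of records that enter one of its terms. We construct objectives of order $r$ that satisfy
a CLT at rate $\sqrt{nr}$, for M-estimators in finite dimensions and in Hilbert spaces.
We prove that no symmetric objective of order $r$ has a better rate, with no assumption on
smoothness, convexity, the base measure or post-processing. For the mean of data in an
ellipsoid with operator $C$, we show that empirical risks can attain the rate $\sqrt n$
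if and only if $C$ is trace class. Their optimal mean squared noise is asymptotically
between $\tr C/(n\ep)$ and four times that, and the lower constant is sharp as the
effective rank grows. We apply the results to functional principal components.
\end{abstract}

\section{Introduction}

A statistic released under \emph{Differential Privacy} (DP) \citep{DMNS} carries two
errors, one from sampling and one from the noise that protects the records. With $n$
records the first is usually of size $n^{-1/2}$. If the second is $o(n^{-1/2})$, privacy
costs nothing to first order, and we call the noise \emph{negligible}.

The \emph{exponential mechanism} of \citet{MT} replaces the maximizer $\hat b$ of an
objective function $\xi_X$ by a draw $\tilde b$ from the density
\[
f_X(b)\propto\exp\Big\{\frac{\ep}{2\Delta}\xi_X(b)\Big\},
\]
where $\Delta$ bounds the effect of one record on $\xi_X$. The main result of
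\citet[Theorems 3.2 and 3.3]{AKRS} is the CLT
\begin{equation}\label{eq:old}
\sqrt n(\tilde b-\hat b)\dto N\Big(0,\frac{2\Delta}{\ep}\Sigma\Big).
\end{equation}
It assumes that $-\xi_X/n$ is twice differentiable and strongly convex with limiting
Hessian $\Sigma^{-1}$, and that $\Delta$ and the base measure do not change with $n$. In a
Hilbert space it also assumes that the base measure is Gaussian and $\Sigma$ is trace
class. The noise in \eqref{eq:old} is not negligible, and the authors ask which properties
of an objective would make it so. Their theorem leaves several options open: a loss with
corners, a non-convex loss, or a loss and base measure tuned to $n$.

In this paper we show that none of these options helps, and we identify one that does. An
objective has \emph{order} $r$ if it is a sum of terms that each involve at most $r$
records. Empirical risks have order one, U- and V-statistics of degree $r$ have order $r$,
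and every objective has order $n$. Our results are as follows.
\begin{enumerate}
\item \emph{A faster CLT.} For smooth, strongly convex M-estimation in a separable Hilbert
space we give an $\ep$-DP objective of order $r$ whose noise is asymptotically Gaussian of
size $(n\ep r)^{-1/2}$ (Theorem \ref{thm:clt}). The order may tend to infinity, and in
finite dimensions it may be any $o(n)$.
\item \emph{A converse with no regularity conditions.} Every $\ep$-DP exponential
mechanism with a symmetric objective of order $r=o(n)$ has noise at least of size
$(n\ep r)^{-1/2}$ (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}). Without
symmetry we prove the bound $(n\ep r^2)^{-1/2}$ (Theorem \ref{thm:asym}). Thus negligible
noise is attainable if and only if the order is allowed to tend to infinity.
\item \emph{Necessity of the trace class condition.} For the mean of data in an ellipsoid
with operator $C$, every empirical risk has worst-case mean squared noise at least
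$(1-o(1))\tr C/(n\ep)$, and the constant $1$ cannot be increased. If $\tr C=\infty$, no
empirical risk and no base measure keep the noise at the scale $n^{-1/2}$ on all databases
(Theorem \ref{thm:trace}).
\end{enumerate}

{\bfseries Related Work: }The inefficiency of one draw from a tempered posterior was
observed by \citet{WFS} and \citet{FGWC}, and \citet{AKRS} extended it to the objectives
in \eqref{eq:old}. These are statements about particular regular mechanisms. Our lower
bounds hold for all mechanisms of a given order.

The closest positive result is the $K$-norm gradient mechanism (KNG) of \citet{KNG}. It
uses the norm of the gradient of the loss as the objective, and in finite dimensions it
has $O(1/n)$ noise with a non-Gaussian limit. Its order is unrestricted, and its extension
to Hilbert spaces was left open. Our objective is a polynomial version of theirs, and the
idea of scoring by the gradient is due to them. Theorem \ref{thm:clt} supplies the rates
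between \eqref{eq:old} and KNG. Negligible noise in Hilbert spaces was obtained by
\citet{LR}, who add a Laplace-type process to an oversmoothed summary. Under Gaussian DP,
which is weaker than $\ep$-DP, a strongly convex empirical risk can be used at a much
lower temperature \citep{GLL}, and \citet{CCA} prove a CLT at rate $n$ for it. Theorem
\ref{thm:lower} shows that no calibration can achieve this under $\ep$-DP.

Our lower bounds borrow the polynomial method from complexity theory \citep{MP,Paturi,NS}
and the integration by parts behind the van Trees inequality \citep{GL}. Other borrowed
ideas are credited where they are used.

{\bfseries Organization: }Section \ref{s:dp} fixes the definitions. Section \ref{s:clt}
proves the CLT for order $r$, and Section \ref{s:lower} proves its converse. Section
\ref{s:trace} treats empirical risks in Hilbert spaces. Section \ref{s:pca} applies the
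results to functional principal components, and Section \ref{s:disc} lists what remains
open.

\section{Differential Privacy}\label{s:dp}

A database is an element $X=(X_1,\dots,X_n)$ of $\mcX^n$, where $\mcX$ is any set. Two
databases are \emph{adjacent} if they differ in one record. In asymptotic statements
$\ep>0$ is fixed and $n\to\infty$.

\begin{defn}[Differential Privacy: \citealp{DMNS}]
A family $\{\mu_X:X\in\mcX^n\}$ of probability measures on a measurable space $\mcY$ is
\emph{$\ep$-DP} if $\mu_X(B)\le e^\ep\mu_{X'}(B)$ for all measurable $B$ and all adjacent
$X,X'$.
\end{defn}

If the $\mu_X$ have positive densities $f_X$ with respect to $\nu$, this is equivalent to
$|\log f_X-\log f_{X'}|\le\ep$ holding $\nu$-almost everywhere for each adjacent pair
\citep[Proposition 2.3]{AKRS}.

\begin{prop}[Exponential Mechanism: \citealp{MT}]\label{prop:em}
Suppose that $|\xi_X(y)-\xi_{X'}(y)|\le\Delta$ for all $y$ and all adjacent $X,X'$. Then
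the densities $f_X\propto\exp\{\ep\xi_X/(2\Delta)\}$ with respect to $\nu$, if they can be
normalized, define an $\ep$-DP family.
\end{prop}

Every $\ep$-DP family has densities of the form $\exp\xi_X$, so a lower bound specific to
the exponential mechanism must restrict $\xi$ in some way. We restrict only how it
combines the records.

\begin{defn}[Order]\label{def:order}
An objective $\xi$ has \emph{order $r$} if
\[
\xi_X(y)=\sum_{I\subset\{1,\dots,n\},\ |I|\le r}\xi_I\big((X_i)_{i\in I},y\big)
\]
for real functions $\xi_I$ that are measurable in $y$. It is \emph{symmetric} if permuting
the records does not change it. An \emph{$\ep$-DP mechanism of order $r$} is an $\ep$-DP
family with densities $f_X\propto\exp\xi_X$ with respect to a $\sigma$-finite measure
$\nu$, where $\xi$ has order $r$. Its \emph{release} $\tilde b$ is any measurable function
of a draw $Y\sim\mu_X$.
\end{defn}

Here $\mcY$, $\nu$, $\xi$ and the release map may all depend on $n$ and $\ep$. Randomized
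post-processing is covered by adding an independent coordinate to $Y$. Privacy need not
come from Proposition \ref{prop:em}. By averaging over permutations, the symmetric
objectives of order one are exactly the \emph{empirical risks} $\sum_iu(X_i,y)$, with any
penalty absorbed into $u$.

\section{Exponential Mechanism}\label{s:clt}

Let $\mcH$ be a real separable Hilbert space of finite or infinite dimension. Let $C$ be a
compact positive definite operator with eigenvalues $\la_1\ge\la_2\ge\cdots$ and
orthonormal eigenvectors $e_j$, and put $\la_j=0$ for $j>\dim\mcH$. Write
$\|h\|_C^2=\sum_j\langle h,e_j\rangle^2/\la_j$, and let $\Pi_d$ be the projection onto
$\mcH_d=\mathrm{span}(e_1,\dots,e_d)$, which we identify with $\RR^d$. Note that
\begin{equation}\label{eq:tail}
\|h-\Pi_dh\|^2\le\la_{d+1}\|h\|_C^2 .
\end{equation}
The trace norm of an operator is denoted by $\|\cdot\|_1$.

We wish to release the minimizer $\hat b$ of $L_X(b)=n^{-1}\sum_i\ell(X_i,b)$, where each
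$\ell(x,\cdot)$ is twice continuously differentiable on $\mcH$. We will score $b$ by a
polynomial in the norm of $\nabla L_X(b)$. Privacy limits the slope of this polynomial,
while the noise depends on its curvature at zero. With slope at most one, degree $r$ allows
curvature proportional to $r$.

For $r\in\{2,6,10,\dots\}$, the function $\sin(\frac r2\arcsin t)$ is an odd polynomial of
degree $r/2$, equal up to sign to a Chebyshev polynomial. Define $g_r$ by
$g_r(0)=g_r'(0)=0$ and
\[
g_r''(t)=\frac{\sin^2(\frac r2\arcsin t)}{I_r\,t^2},\qquad
I_r=\int_0^1\frac{\sin^2(\frac r2\arcsin t)}{t^2}\,dt,
\]
and put $\kappa_r=g_r''(0)=r^2/(4I_r)$.

\begin{lemma}\label{lem:g}
The function $g_r$ is an even convex polynomial of degree $r$, and
$r/4\le\kappa_r\le3r/4$. For $0\le t\le1$ we have $0\le g_r'(t)\le1$ and
\[
\kappa_rt\,(1-r^2t^2/4)\le g_r'(t)\le\kappa_rt .
\]
\end{lemma}
\begin{proof}
The second derivative is an even nonnegative polynomial of degree $r-2$, and $g_r'(1)=1$.
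Put $a=r/2$. We have $\sin^2(a\arcsin t)\le\min(1,a^2t^2)$. For $t\le1/a$ we have
$at\le a\arcsin t\le\pi/2$, so $\sin^2(a\arcsin t)\ge\sin^2(at)\ge a^2t^2(1-a^2t^2)$.
Hence $\kappa_r(1-a^2t^2)\le g_r''(t)\le\kappa_r$ on $[0,1]$, and $2a/3\le I_r\le2a$. The
claims follow.
\end{proof}

\begin{thm}[Utility at Order $r$]\label{thm:clt}
Let $C$ be trace class and let $\Theta\subset\mcH$ be open and convex. Suppose that the
loss and a sequence of databases $X\in\mcX^n$ satisfy
\begin{enumerate}
\item $\|b-\nabla\ell(x,b)\|_C\le1$ for all $x\in\mcX$ and $b\in\Theta$;
\item for some $\alpha>0$, $L_X''(b)\succeq\alpha I$ for all $n$ and $b\in\mcH$, and
$\sup_n\sup_{b\in\Theta}\|L_X''(b)-I\|_1<\infty$;
\item $\hat b\to b^\star\in\Theta$, and there is an invertible operator $\Sigma$ such that
$\|L_X''(b_n)-\Sigma^{-1}\|_1\to0$ whenever $b_n\to b^\star$.
\end{enumerate}
Let $r=r_n\in\{2,6,10,\dots\}$ and $d=d_n\le\dim\mcH$ satisfy
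\begin{equation}\label{eq:dr}
dr/n\to0\qquad\text{and}\qquad nr\la_{d+1}\to0 .
\end{equation}
Take Lebesgue measure on $B=\{b\in\Theta\cap\mcH_d:\|b\|_C\le2\}$ as the base measure, and
draw $\tilde b$ from the density proportional to $\exp\{\ep\xi_X(b)/4\}$, where
\[
\xi_X(b)=-3n\,g_r\big(\|\Pi_d\nabla L_X(b)\|_C/3\big).
\]
For all large $n$ this is a symmetric $\ep$-DP mechanism of order $r$, and
\[
\sqrt{n\kappa_r}\,(\tilde b-\hat b)\dto N_{\mcH}\Big(0,\frac{12}{\ep}\,\Sigma C\Sigma\Big).
\]
\end{thm}
\begin{proof}
\emph{Order and privacy.} The objective is a polynomial of degree $r/2$ in
$\|\Pi_d\nabla L_X(b)\|_C^2$, which is a double sum over the records. So it is symmetric
of order $r$. By Assumption (1), for $b\in B$ and any database we have
$\|\nabla L_X(b)\|_C\le3$, and changing a record moves $\nabla L_X(b)$ by at most $2/n$ in
this norm. Since $|g_r'|\le1$ on $[0,1]$, Proposition \ref{prop:em} applies with
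$\Delta=2$. Step 2 below shows that $B$ has positive measure for large $n$.

\emph{Step 1: a radial variable.} Put $\sigma^2=12/(n\ep\kappa_r)$ and
$V(\rho)=\frac34n\ep\,g_r(\rho/3)$. By Lemma \ref{lem:g}, $V$ is convex and
\begin{equation}\label{eq:V}
(1-r^2\rho^2)\rho/\sigma^2\le V'(\rho)\le\rho/\sigma^2,\qquad0\le\rho\le3 .
\end{equation}
Let $W\in\mcH_d$ have density proportional to $e^{-V(\|w\|)}$ on $\{\|w\|\le3\}$. We claim
that
\begin{equation}\label{eq:W}
C^{1/2}W/\sigma\dto N_\mcH(0,C).
\end{equation}
The radius $R=\|W\|$ has density proportional to $\rho^{d-1}e^{-V(\rho)}$. Integrating the
derivative of $\rho^de^{-V(\rho)}$ over $[0,3]$ gives $\EE[RV'(R)]\le d$. By \eqref{eq:dr}
we can choose $\delta=\delta_n\to0$ with $d\sigma^2r^2/\delta^2\to0$. As $\rho V'(\rho)$
is nondecreasing, Markov's inequality and \eqref{eq:V} give
\[
P(R>\delta/r)\le\frac{d\sigma^2r^2}{(1-\delta^2)\delta^2}\to0 .
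\]
Let $\chi_d$ be the norm of a standard normal vector in $\RR^d$. The variables
$\sigma\chi_d$ and $\sigma\chi_d/\sqrt{1-\delta^2}$ also exceed $\delta/r$ with
probability tending to zero. On $[0,\delta/r]$, by \eqref{eq:V}, the likelihood ratio of
$R$ is nondecreasing with respect to the first of them and nonincreasing with respect to
the second. The three laws conditioned on this interval are therefore stochastically
ordered. So, uniformly in $t$,
\[
P\big(\chi_d\le t\sqrt{1-\delta^2}\big)-o(1)\le P(R/\sigma\le t)\le P(\chi_d\le t)+o(1).
\]
Write $W=RZ/\|Z\|$, with $Z$ standard normal in $\mcH_d$ and independent of $R$. If
$\dim\mcH<\infty$, then \eqref{eq:dr} forces $d=\dim\mcH$ eventually, so
$R/\sigma\dto\chi_d$ and \eqref{eq:W} follows. Otherwise $d\to\infty$, so
$R/(\sigma\|Z\|)\to1$ in probability. As $C$ is trace class, $C^{1/2}Z\dto N_\mcH(0,C)$,
and \eqref{eq:W} follows again.

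\emph{Step 2: change of variables.} By strong convexity,
$b\mapsto C^{-1/2}\Pi_d\nabla L_X(b)$ is a $C^1$ diffeomorphism of $\mcH_d$. Call its
inverse $b(w)$. Since $\nabla L_X(\hat b)=0$, Assumption (1) gives $\|\hat b\|_C\le1$ for
large $n$. By \eqref{eq:tail}, $\Pi_d\hat b-\hat b\to0$, and then
$\nabla L_X(\Pi_d\hat b)\to0$ because the Hessians are bounded on $\Theta$. Strong
convexity on $\mcH_d$ gives
\[
\alpha\|b(W)-\Pi_d\hat b\|\le\|C^{1/2}W-\Pi_d\nabla L_X(\Pi_d\hat b)\|,
\]
so $b(W)\to b^\star$ in probability. When $b(W)\in\Theta$, the identity
$b(W)=C^{1/2}W+\Pi_d\{b(W)-\nabla L_X(b(W))\}$ gives $\|b(W)\|_C\le R+1$. Hence
$P(b(W)\in B)\to1$.

Let $\det_dA$ be the determinant of $\Pi_dA\Pi_d$ on $\mcH_d$. By the change of variables
formula, the density of $C^{-1/2}\Pi_d\nabla L_X(\tilde b)$ with respect to the law of $W$
is $J/\EE J(W)$, where
\[
J(w)=1\{b(w)\in B\}\,\frac{\det_d\Sigma^{-1}}{\det_dL_X''(b(w))}.
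\]
If $A,A'\succeq\alpha I$, differentiating along the segment between them gives
$|\log\det_dA-\log\det_dA'|\le\|A-A'\|_1/\alpha$. So $J$ is bounded uniformly in $n$ by
Assumptions (2) and (3), and $J(W)\to1$ in probability by Assumption (3). Thus the total
variation distance between the laws of $\tilde b$ and $b(W)$ tends to zero.

\emph{Step 3: linearization.} For $b\in B$ we have
$(I-\Pi_d)\nabla L_X(b)=(I-\Pi_d)(\nabla L_X(b)-b)$. By \eqref{eq:tail} and \eqref{eq:dr}
its norm is at most $\la_{d+1}^{1/2}=o(\sigma)$. So on the event $b(W)\in B$,
\[
\bar H\,(b(W)-\hat b)=\nabla L_X(b(W))=C^{1/2}W+o(\sigma),
\]
where $\bar H$ is the average of $L_X''$ over the segment from $\hat b$ to $b(W)$. By
Assumption (3), $\bar H^{-1}\to\Sigma$ in operator norm, in probability. Now \eqref{eq:W}
and Slutsky's lemma give $(b(W)-\hat b)/\sigma\dto N_\mcH(0,\Sigma C\Sigma)$.
\end{proof}

\begin{remark}\label{rem:range}
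Condition \eqref{eq:dr} can always be met with $r_n\to\infty$. Indeed, summability gives
$j\la_j\to0$, so some $d_n=o(n)$ has $n\la_{d_n+1}\to0$, and any $r_n$ that grows slowly
enough will do. The noise is then negligible. If $\la_j=O(j^{-a})$ with $a>1$, any
$r=o(n^{(a-1)/(a+1)})$ is allowed. In finite dimensions any $r=o(n)$ is allowed. There,
for bounded $\Theta$, Assumption (1) holds with $C$ a multiple of $I$ whenever the
gradients are uniformly bounded on $\Theta$. As in KNG, it replaces the sensitivity bound
on the loss that is used in \eqref{eq:old}.
\end{remark}

\begin{example}\label{ex:mean}
For the mean of records with $\|x\|_C\le1$, take $\ell(x,b)=\|x-b\|^2/2$. The assumptions
hold with $\Theta=\mcH$ and $\Sigma=I$ whenever the sample means converge. No penalty is
needed, so the limit is centered at the sample mean itself.

For functional logistic regression with ridge parameter $\tau$, records $(x,y)$ with
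$\|x\|_C\le\tau$, and $y=\pm1$, take
$\ell=\|b\|^2/2+\tau^{-1}\log(1+e^{-y\langle x,b\rangle})$. Assumption (1) holds with
$\Theta=\mcH$. The operator $\ell''-I$ is positive, and in trace norm it is bounded and
Lipschitz in $b$. This gives (2). For iid records, (3) holds almost surely by the strong
law of large numbers, applied to the gradient and Hessian at the population minimizer.
\end{example}

\section{Exponential Mechanism continued: Lower Bounds}\label{s:lower}

We now show that the rate $\sqrt{nr}$ cannot be improved. The log-density of a mechanism
of order $r$ is not a polynomial in the data, because of the normalizing constant. The
first lemma separates the two parts.

Fix $x,x'\in\mcX$ and $2\le m\le n$. A \emph{segment} is a sequence of databases
$X^0,\dots,X^m$ in which $X^k$ consists of $k$ copies of $x$, then $m-k$ copies of $x'$,
then $n-m$ arbitrary records that do not depend on $k$.

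\begin{lemma}\label{lem:split}
Consider an $\ep$-DP mechanism of order $r$, and databases $X^z$ indexed by
$z\in\{0,1\}^m$. Suppose that each record depends on at most one bit of $z$ and each bit
affects at most $h$ records. Then, for $y$ outside a null set,
\[
\log f_{X^z}(y)=q(z,y)-F(z),
\]
where $q(\cdot,y)$ is a multilinear polynomial of degree at most $r$. Flipping one bit
changes $F$ by at most $h\ep$ and $q$ by at most $2h\ep$.

If the objective is symmetric, then along a segment $\log f_{X^k}(y)=q(k,y)-F(k)$, where
$q(\cdot,y)$ is a polynomial of degree at most $r$ in $k$. The increments of $F$ and $q$
are bounded by $\ep$ and $2\ep$.
\end{lemma}
\begin{proof}
Discard the null set on which a privacy inequality between two of these databases fails,
and fix a remaining point $y_0$. Take $F(z)=-\log f_{X^z}(y_0)$ and
$q(z,y)=\xi_{X^z}(y)-\xi_{X^z}(y_0)$. Each term of $q$ depends on at most $r$ bits, and
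the bounds follow from privacy. For a segment, let bit $i$ choose between $x$ and $x'$ in
position $i$. By symmetry $q$ equals its average over $\{z:\sum_iz_i=k\}$. The average of
a monomial of degree $j$ is $\binom kj/\binom mj$, a polynomial of degree $j$ in $k$
\citep{MP}.
\end{proof}

We use three classical inequalities for a polynomial $p$ of degree at most $r$ with
$|p|\le1$ on $[-1,1]$ \citep[Chapter 5]{BE}. For $|t|<1$, Bernstein's inequality is
$|p'(t)|\le r/\sqrt{1-t^2}$ and Markov's is $|p'(t)|\le r^2$. For $|t|\ge1$, Chebyshev's
inequality gives $|p(t)|\le(2|t|)^r$. Our polynomials are bounded only at integers.
Estimates for that case go back to \citet{Paturi}, and we include a short proof of the one
we need.

\begin{lemma}\label{lem:bern}
Let $a\ge1$ be an integer, and let $p$ be a polynomial of degree at most $r$ with
$|p|\le1$ at the integers in $[-a,a]$. Then $|p(\pm1)-p(0)|\le84r/a$.
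\end{lemma}
\begin{proof}
The claim is trivial if $p$ is constant or $a<42r$, so assume otherwise. Let
$w(t)=(1-t^2/a^2)^{10r}p(t)$, of degree at most $21r$, and let $M>0$ be the maximum of
$|w|$ on $[-a,a]$. On $[-a/4,a/4]$ we have $|p|\le(16/15)^{10r}M$. By Chebyshev's
inequality, for $a/2\le|t|\le a$,
\[
|w(t)|\le(3/4)^{10r}\,8^r\,(16/15)^{10r}M=(8\cdot0.8^{10})^rM<M .
\]
So $M$ is attained in $(-a/2,a/2)$, within $1/2$ of an integer, at which $|w|\le1$. On
$[-0.6a,0.6a]$ Bernstein's inequality gives $|w'|\le21rM/(0.8a)\le5M/8$. Hence
$M\le1+5M/16$, so $M\le3/2$ and $|w(\pm1)-w(0)|\le40r/a$. Finally, $w(0)=p(0)$ and
$|w(\pm1)-p(\pm1)|\le10r/a^2$.
\end{proof}

Privacy alone bounds the total variation length of a segment by a multiple of $\ep m$. The
next theorem shows that a mechanism of low order travels a much shorter distance.

\begin{thm}[Noise at Order $r$]\label{thm:lower}
For every symmetric $\ep$-DP mechanism of order $r\ge1$ and every segment,
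\begin{equation}\label{eq:length}
\sum_{k=0}^{m-1}\TV(\mu_{X^k},\mu_{X^{k+1}})\le52\sqrt{\ep rm}.
\end{equation}
Suppose that a statistic $T:\mcX^n\to\mcH$ satisfies
$\|T(X^k)-T(X^l)\|\ge\gamma|k-l|$ for all $k,l$, where $\gamma>0$. Then for every release
$\tilde b$ and every $\rho\ge0$,
\begin{equation}\label{eq:ball}
\frac1{m+1}\sum_{k=0}^mP_{X^k}\big(\|\tilde b-T(X^k)\|\le\rho\big)
\le\Big(1+\frac{2\rho}{\gamma}\Big)\frac{1+52\sqrt{\ep rm}}{m+1}.
\end{equation}
\end{thm}
\begin{proof}
Write $\mu_k$ and $f_k$ for the law and density at $X^k$, and take $q$ and $F$ from Lemma
\ref{lem:split}. Put $a_k=\min(k,m-k)$ and $D^2F(k)=F(k+1)-2F(k)+F(k-1)$. We first show
that
\begin{equation}\label{eq:second}
|D^2q(k,y)|\le336\,\ep\,(r-1)/a_k,\qquad1\le k\le m-1 .
\end{equation}
For $k\le m-2$, apply Lemma \ref{lem:bern} to $p(j)=\{q(k+j+1,y)-q(k+j,y)\}/(2\ep)$, of
degree at most $r-1$, with $a=\min(k,m-1-k)\ge a_k/2$. For $k=m-1$ we have $a_k=1$, and
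the left side is at most $4\ep$, and is zero if $r=1$.

It follows that
\[
K_k:=\KL(\mu_k\|\mu_{k+1})+\KL(\mu_k\|\mu_{k-1})
=D^2F(k)-\int D^2q(k,y)\,d\mu_k(y)\le D^2F(k)+\frac{336\,\ep\,(r-1)}{a_k}.
\]
A single $D^2F(k)$ may be as large as $2\ep$, but these terms telescope. Since
$a_0=a_m=0$, summation by parts gives
\[
\sum_{k=1}^{m-1}\sqrt{a_k}\,D^2F(k)
=-\sum_{k=0}^{m-1}\big(\sqrt{a_{k+1}}-\sqrt{a_k}\big)\big(F(k+1)-F(k)\big)\le\ep\sqrt{2m}.
\]
Also $\sum_{k=1}^{m-1}a_k^{-1/2}\le2\sqrt{2m}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{k=1}^{m-1}\sqrt{K_k}\Big)^2
\le\sum_{k=1}^{m-1}a_k^{-1/2}\sum_{k=1}^{m-1}\sqrt{a_k}\,K_k
\le4\ep m\{1+672(r-1)\}\le52^2\ep rm .
\]
Pinsker's inequality gives $\TV(\mu_k,\mu_{k+1})+\TV(\mu_k,\mu_{k-1})\le\sqrt{K_k}$, which
proves \eqref{eq:length}.

A point of $\mcH$ is within $\rho$ of $T(X^k)$ for at most $1+2\rho/\gamma$ values of $k$.
The sum in \eqref{eq:ball} is therefore at most $(1+2\rho/\gamma)\int\max_kf_k\,d\nu$.
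Since $\max_kf_k\le f_0+\sum_k(f_{k+1}-f_k)_+$, the integral is at most one plus the left
side of \eqref{eq:length}.
\end{proof}

\begin{cor}\label{cor:lower}
Let $T$ be a symmetric statistic that satisfies the hypothesis of Theorem \ref{thm:lower}
with $m=n$ and $\gamma=\gamma_0/n$. Under $P_p$, let the records be iid, equal to $x$ with
probability $p$ and to $x'$ otherwise. For any symmetric $\ep$-DP mechanisms of orders
$r=o(n)$ and any $t>0$,
\[
\limsup_{n\to\infty}\int_0^1P_p\big(\sqrt{n\ep r}\,\|\tilde b-T(X)\|\le t\big)\,dp
\le\frac{104\,t}{\gamma_0}.
\]
In particular, the set of $p$ at which $\sqrt{nr}\,(\tilde b-T(X))\to0$ in probability has
Lebesgue measure zero.
\end{cor}
\begin{proof}
If $p$ is uniform on $[0,1]$, the number of copies of $x$ is uniform on $\{0,\dots,n\}$.
Apply \eqref{eq:ball} with $\rho=t/\sqrt{n\ep r}$. For the last claim use Fatou's lemma and
let $t\to0$.
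\end{proof}

\begin{example}
The sample mean satisfies the hypothesis with $\gamma=\|x-x'\|/n$. More generally, let
$\hat b_k$ minimize $L_{X^k}$ as in Section \ref{s:clt}. Suppose that the $\hat b_k$ lie
in a convex set on which $\|L_{X^k}''\|\le K$ for all $k$ and
$\|\nabla\ell(x,\cdot)-\nabla\ell(x',\cdot)\|\ge c>0$. Then
\[
K\|\hat b_k-\hat b_l\|\ge\|\nabla L_{X^l}(\hat b_k)\|
=\|\nabla L_{X^l}(\hat b_k)-\nabla L_{X^k}(\hat b_k)\|\ge c|k-l|/n .
\]
So for these M-estimators the rate in Theorem \ref{thm:clt} is optimal among symmetric
objectives of order $r$, and the rate in \eqref{eq:old} is optimal among empirical risks.
\end{example}

Without symmetry we lose a factor $r$ in the squared noise, but bounded order still rules
out negligible noise. The proof chooses a prior that cancels the normalizing constant. For
$r=1$ this makes the records independent given the output, as in lower bounds for
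distributed privacy \citep{McG}. For larger $r$ the posterior is a spin system, and we use
the conditionally centered sum familiar from \citet{Chatterjee}, together with the
sensitivity argument of \citet{NS}.

\begin{thm}[Noise without Symmetry]\label{thm:asym}
Let $U,V\in\mcX^n$ differ in $m\ge1/\ep$ positions, and call $X$ a \emph{hybrid} if
$X_i\in\{U_i,V_i\}$ for all $i$. Suppose that for some unit vector $v$, changing a record
of a hybrid from $U_i$ to $V_i\ne U_i$ always increases $\langle v,T\rangle$ by at least
$\gamma>0$. Put $\bar\ep=\max(\ep,1)$. Then every $\ep$-DP mechanism of order $r\ge1$ has
\[
\max_{X\text{ hybrid}}\EE_X\|\tilde b-T(X)\|^2\ge\frac{m\gamma^2}{32\,\ep\,r^2\cosh^2\bar\ep}.
\]
\end{thm}
\begin{proof}
Let $h=\lfloor\bar\ep/\ep\rfloor$. Among the $m$ positions form $m'=\lfloor m/h\rfloor$
disjoint groups of size $h$. Let $X^z$ agree with $V$ on the groups with $z_i=1$ and with
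$U$ elsewhere. Take $q$ and $F$ from Lemma \ref{lem:split}, and give $z$ the prior
proportional to $e^{F(z)}$. Given $Y=y$, its law is proportional to $e^{q(z,y)}$. It is
enough to bound the variance of $\tau(z)=\langle v,T(X^z)\rangle$ under this law from
below, for each $y$.

Let $D_i\phi$ be the value of $\phi$ at $z_i=1$ minus its value at $z_i=0$. Then
$|D_iq|\le2\bar\ep$ and $D_i\tau\ge h\gamma$. The probability that $z_i=1$ given the other
bits is $p_i=1/(1+e^{-D_iq})$, so $w_i:=p_i(1-p_i)\ge1/(4\cosh^2\bar\ep)$. Put
$s=\sum_i(z_i-p_i)$. Conditioning on the other bits in each term shows that, for every
$\phi$,
\begin{equation}\label{eq:stein}
\EE[s\phi]=\sum_i\EE[w_iD_i\phi].
\end{equation}

The multilinear polynomial $D_iq$ has degree at most $r-1$ and is bounded by $2\bar\ep$ on
$[0,1]^{m'}$. Fix a vertex $z$, and restrict $D_iq$ to the line segment from $z$ to the
vertex obtained by flipping all bits whose individual flip increases $D_iq$. With the
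segment parametrized by $[0,1]$, the derivative at $z$ is the sum of these increases. By
Markov's inequality it is at most $4\bar\ep(r-1)^2$. The same holds for the decreases, so
$\sum_j|D_jD_iq|\le8\bar\ep(r-1)^2$. Since $|D_ip_j|\le|D_iD_jq|/4$,
\[
D_is=1-\sum_{j\ne i}D_ip_j\le1+2\bar\ep(r-1)^2\le2\bar\ep r^2 .
\]
Let $w=\sum_i\EE w_i$. Taking $\phi=1,\tau,s$ in \eqref{eq:stein} gives $\EE s=0$,
$\EE[s\tau]\ge h\gamma w$ and $\EE s^2\le2\bar\ep r^2w$. Therefore
\[
\Var\tau\ge\frac{h^2\gamma^2w}{2\bar\ep r^2}\ge\frac{h^2m'\gamma^2}{8\bar\ep r^2\cosh^2\bar\ep}.
\]
Finally, $h^2m'\ge hm/2\ge m\bar\ep/(4\ep)$.
\end{proof}

\section{Empirical Risks in Hilbert Spaces}\label{s:trace}

\citet[Example 3.5]{AKRS} point out that least squares for a functional mean violates
their trace class assumption, and they restore it with a penalty, which changes the
statistic being released. We show that the obstruction is shared by all empirical risks,
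and we find the size of the best one's noise.

Let $\mcX=\{x\in\mcH:\|x\|_C\le1\}$, where $C$ is compact but need not be trace class, and
let $\bar X$ be the sample mean. Define
\[
R_n=\inf\ \sup_{X\in\mcX^n}\EE_X\|\tilde b-\bar X\|^2,
\]
where the infimum is over all symmetric $\ep$-DP mechanisms of order one and all releases.

\begin{thm}[Optimal Noise of an Empirical Risk]\label{thm:trace}\
\begin{enumerate}
\item If $\tr C<\infty$ and $s=(2\la_1/\tr C)^{1/3}$, then
\[
\frac{\tr C}{\ep}\le\liminf_{n\to\infty}nR_n\le\limsup_{n\to\infty}nR_n
\le\min\{4,(1+s)^3\}\,\frac{\tr C}{\ep}.
\]
\item If $\tr C=\infty$, then for every sequence of symmetric $\ep$-DP mechanisms of order
one there is a sequence of databases along which $\sqrt n\,\|\tilde b-\bar X\|\to\infty$
in probability.
\end{enumerate}
\end{thm}

The difficulty in the lower bound is that the mechanism need not be a function of
$\bar X$. We minimize its log normalizing constant over the databases with a given mean.
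A maximum principle then gives one location at which the Fisher information is small in
all $d$ coordinate directions at once.

\begin{proof}[Proof of the lower bounds]
Fix a finite $d\le\dim\mcH$ and $\beta>\ep$, and put $\tau_d=\sum_{j\le d}\la_j$. Choose
$\rho<1$ with $\beta\rho^2>\ep$. Choose $x_0=0,x_1,\dots,x_M$ in the unit ball of $\mcH_d$
whose convex hull contains the closed ball of radius $\rho$ in its interior. Then choose
$\eta>0$ with
\begin{equation}\label{eq:eta}
\beta\rho^2/2>\ep/2+\eta\log(M+1).
\end{equation}
These choices do not depend on $n$ or the mechanism, and all $o(1)$ terms below are
uniform over mechanisms.

We use only the records $C^{1/2}x_i$. A database is then a vector $c=(c_1,\dots,c_M)$ of
counts, with the remaining records equal to zero. Its mean is $C^{1/2}Sc/n$, where
$Sc=\sum_ic_ix_i$. Let $u_1,\dots,u_M$ be the standard basis of $\RR^M$, let $u_0=0$, and
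put $t_i=\log(f_{u_i}/f_0)$, so that $|t_i|\le\ep$ almost everywhere. As the objective is
an empirical risk, the density with respect to $\mu_0$ is
\[
f_c(y)=\exp\{\langle c,t(y)\rangle-F(c)\},\qquad F(c)=\log\int e^{\langle c,t\rangle}d\mu_0 .
\]
This defines $\mu_c$ for every $c\in\RR^M$. The function $F$ is smooth and convex, and its
gradient and Hessian are the mean and covariance of $t$ under $\mu_c$.

\emph{Step 1: $F$ is within $n\ep/2$ of an affine function.} For $0\le i\le M$ let
$v_i=\mathbf 1+(n-M-1)u_i$. These databases contain every record, and their convex hull is
$Q=\{c:c_i\ge1,\ \sum_ic_i\le n-1\}$. Fix $i\ne j$ and put $u=u_i-u_j$. The database
$v_j-u$ is adjacent to $v_j$, so privacy and convexity give
\[
\langle u,t\rangle\le\ep+F(v_j)-F(v_j-u)\le\ep+\langle u,\nabla F(v_j)\rangle
\]
almost everywhere. Integrating against $\mu_{v_i}$ yields
$\langle v_i-v_j,\nabla F(v_i)-\nabla F(v_j)\rangle\le n\ep$. Let $A$ be the affine
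function that agrees with $F$ at the $v_i$. For $c=\sum_ip_iv_i\in Q$,
\begin{equation}\label{eq:osc}
0\le A(c)-F(c)\le\sum_ip_i\langle v_i-c,\nabla F(v_i)\rangle
=\frac12\sum_{i,j}p_ip_j\langle v_i-v_j,\nabla F(v_i)-\nabla F(v_j)\rangle\le\frac{n\ep}2 .
\end{equation}

\emph{Step 2: a location with little information.} Put $L=n^{3/4}$ and $n_1=n-4ML$, and
take $n$ large enough that $n_1>0$. Let $\zeta\in\RR^M$ have independent coordinates with
density $L^{-1}\cos^2(\pi z/(2L))$ on $[-L,L]$. This density has Fisher information
$\pi^2/L^2$. For $p\in\RR^M$ with $p_i\ge0$ and $p_0:=1-\sum_{i\ge1}p_i\ge0$, put
\[
c(p)=2L\mathbf 1+n_1p+\zeta,\qquad
G(p)=\frac1n\,\EE\big[(F-A)(c(p))\big]+\eta\sum_{i=0}^Mp_i\log p_i .
\]
The coordinates of $c(p)$ are at least $L$ and their sum is at most $n-ML$. So
$c(p)\in Q$, and \eqref{eq:osc} gives $-\ep/2-\eta\log(M+1)\le G\le0$. In the interior of
the simplex,
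\begin{equation}\label{eq:G}
G''(p)\succeq\frac{n_1^2}{n}\,\EE F''(c(p))+\eta I .
\end{equation}

For $\theta$ in the interior of the convex hull of the $x_i$, let
$\Phi(\theta)=\min\{G(p):Sp=\theta\}$. The constraint set meets the interior of the
simplex, and the entropy term has infinite slope at the boundary. So the unique minimizer
$p(\theta)$ is interior, and it is smooth in $\theta$ by \eqref{eq:G} and the implicit
function theorem. The vector $h_j=\partial_jp(\theta)$ satisfies $Sh_j=e_j$. Moreover
$\partial_j^2p(\theta)$ lies in the kernel of $S$, to which $\nabla G(p(\theta))$ is
orthogonal. Hence
\[
\partial_j^2\Phi(\theta)=\langle h_j,G''(p(\theta))h_j\rangle .
\]
By \eqref{eq:eta}, the function $\Phi(\theta)-\beta\|\theta\|^2/2$ is larger at the origin
than anywhere on the sphere of radius $\rho$. It therefore has a local maximum $\theta$
inside that sphere, where $\partial_j^2\Phi(\theta)\le\beta$ for every $j\le d$. Fix this
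$\theta$, and from now on let $c$ be the random vector $c(p(\theta))$, with density
$\varpi$. By \eqref{eq:G},
\[
\EE\langle h_j,F''(c)h_j\rangle\le\beta n/n_1^2,\qquad\|h_j\|^2\le\beta/\eta .
\]

\emph{Step 3: integration by parts.} Given $c$, draw $Y\sim\mu_c$. Let $\psi_j$ be the
derivative of $\log\{\varpi(c)f_c(Y)\}$ with respect to $c$ in the direction $h_j$. The
part that comes from $f_c$ has conditional mean zero, so
\[
\EE\psi_j^2=\EE\langle h_j,F''(c)h_j\rangle+\pi^2\|h_j\|^2/L^2\le\beta_n/n,
\qquad\text{where }\beta_n=\beta+o(1).
\]
The error $Z=\sqrt n\,(\Pi_d\tilde b-C^{1/2}Sc/n)$ has derivative $-\sqrt{\la_j/n}\,e_j$
in the direction $h_j$. Since $\varpi$ is $C^1$ with compact support, integrating by parts
in $c$ for each fixed $y$ gives
\[
\EE\,\partial_j\phi(Z)=\sqrt{n/\la_j}\;\EE[\phi(Z)\psi_j]
\le\sqrt{(\beta_n/\la_j)\,\EE\phi(Z)^2}
\]
for every smooth $\phi$ with bounded gradient and $\EE\phi(Z)^2<\infty$. Take
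$\phi(z)=\la_jz_j\chi(z)$, sum over $j$, and use the Cauchy--Schwarz inequality:
\[
\EE\big[\tau_d\,\chi(Z)+\langle CZ,\nabla\chi(Z)\rangle\big]
\le\sqrt{\beta_n\tau_d\,\EE\big[\|Z\|^2\chi(Z)^2\big]} .
\]
The choices $\chi=1$ and $\chi(z)=e^{-\|z\|^2/2}$ give
\begin{equation}\label{eq:two}
\EE\|Z\|^2\ge\frac{\tau_d}{\beta_n},\qquad
\EE e^{-\|Z\|^2/2}\le\frac{\la_1}{\tau_d}+\sqrt{\frac{\beta_n}{\tau_d}} .
\end{equation}
(The first inequality is trivial if $\EE\|Z\|^2=\infty$.)

\emph{Step 4: rounding to actual databases.} Round each coordinate of $c$ at random to a
neighboring integer, so that the result $c'$ has $\EE[c'\mid c]=c$. Then $c'$ is a
database. Put $\Gamma(c)=\EE[F(c')\mid c]-F(c)$, which lies in $[0,M\ep]$. By Jensen's
inequality,
\begin{equation}\label{eq:round}
f_c=e^{\Gamma(c)}\exp\EE[\log f_{c'}\mid c]\le e^{\Gamma(c)}\,\EE[f_{c'}\mid c].
\end{equation}
For $c''$ between $c$ and $c'$ we have $f_{c''}\le e^{2M\ep}f_c$, and so
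$\tr F''(c'')\le e^{2M\ep}\tr F''(c)$. Taylor's theorem then gives
$\Gamma(c)\le\frac M2e^{2M\ep}\tr F''(c)$. Also
\[
\EE\tr F''(c)=-\sum_i\int\partial_iF\,\partial_i\varpi\le M\ep\pi/L .
\]
Thus $\EE\Gamma(c)=o(1)$, and since $\Gamma$ is bounded, $\EE e^{\Gamma(c)}=1+o(1)$.

Replacing $c$ by $c'$ in the definition of $Z$ moves it by at most $M\sqrt{\la_1/n}$, and
$\Pi_d$ does not increase norms. So \eqref{eq:two} and \eqref{eq:round} imply
\begin{align*}
\sup_Xn\,\EE_X\|\tilde b-\bar X\|^2&\ge\tau_d/\beta-o(1),\\
\sup_X\EE_X\big[1-e^{-n\|\tilde b-\bar X\|^2/2}\big]&\ge1-\la_1/\tau_d-\sqrt{\beta/\tau_d}-o(1).
\end{align*}
Let $n\to\infty$, and then let $\beta\downarrow\ep$ and $d\uparrow\dim\mcH$. The first
line gives the lower bound in (1). If $\tr C=\infty$, the supremum in the second line
tends to one, which gives (2).
\end{proof}

\begin{proof}[Proof of the upper bounds]
Fix $0<\eta<1$. For a given $d$, let $w_i=C^{-1/2}\Pi_dX_i$, which lies in the unit ball of
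$\RR^d$, and let $\bar w$ be the mean of the $w_i$.

\emph{The constant $4$.} Take $d=o(n)$ with $n\la_{d+1}\to0$, as in Remark
\ref{rem:range}, and put $\sigma^2=4(1+\eta)/(n\ep)$. On $\{\|y\|\le1+\eta\}$ use the
objective $-\sum_i\|y-w_i\|^2/(2n\sigma^2)$, and release $C^{1/2}Y$. When $w_i$ changes to
$w_i'$, the log ratio of the densities is $\langle y,w_i-w_i'\rangle/(n\sigma^2)$ plus a
constant. Its range is an interval of length at most $\ep$. This interval contains zero,
as both densities integrate to one, so the mechanism is $\ep$-DP. (This is the bounded
range argument of \citealp{DR}.) The law of $Y$ is $N(\bar w,\sigma^2I)$ conditioned on an
event of probability at least $1-d\sigma^2/\eta^2=1-o(1)$. The risk is therefore at most
$(1+o(1))\sigma^2\tr C+\la_{d+1}$. Letting $\eta\to0$ gives
$\limsup nR_n\le4\tr C/\ep$.

\emph{The constant $(1+s)^3$.} Now fix $d$. We use a Gaussian likelihood with unknown
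covariance. Put $a_i=(\sqrt s,w_i)\in\RR^{d+1}$, with coordinates $0,\dots,d$, and
\[
\Omega=\frac1n\sum_ia_ia_i^\top+s^2I,\qquad k=\frac{n\ep s^2}{(1+\eta)(1+s)} .
\]
Draw a symmetric matrix $\Lambda$ with density proportional to
\[
(\det\Lambda)^{k/2}\exp\{-k\tr(\Lambda\Omega)/2\}
\qquad\text{on}\quad\{0\prec\Lambda\preceq(1+\eta)s^{-2}I\}.
\]
Record $i$ contributes $-k\,a_i^\top\Lambda a_i/(2n)\in[-\ep/2,0]$ to the exponent. So the
objective is an empirical risk, and the mechanism is $\ep$-DP by Proposition
\ref{prop:em}.

Without the upper constraint, $\Lambda$ is Wishart with $k+d+2$ degrees of freedom and
scale $(k\Omega)^{-1}$. The law of $\Omega^{1/2}\Lambda\Omega^{1/2}$ is then free of the
data and concentrates at $I$. Since $\Omega\succeq s^2I$, the constraint has probability
$1-o(1)$ uniformly in $X$, and imposing it multiplies a risk by at most $1+o(1)$. The
moments of the inverse Wishart distribution \citep{vR} are
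\[
\EE\Lambda^{-1}=\Omega,\qquad
\Var(\Lambda^{-1})_{0j}=\frac{(k+2)\Omega_{0j}^2+k\,\Omega_{00}\Omega_{jj}}{(k+1)(k-2)} .
\]
Let $m_j=n^{-1}\sum_iw_{ij}^2$, so that $\bar w_j^2\le m_j$ and $\sum_jm_j\le1$. We have
$\Omega_{0j}=\sqrt s\,\bar w_j$, $\Omega_{00}=s(1+s)$ and $\Omega_{jj}=m_j+s^2$. Thus
$\tilde w_j=(\Lambda^{-1})_{0j}/\sqrt s$ estimates $\bar w_j$ with mean squared error at
most $(1+o(1))(1+s)(2m_j+s^2)/k$. Hence
\[
n\,\EE\|C^{1/2}\tilde w-\Pi_d\bar X\|^2
\le(1+o(1))\frac{(1+\eta)(1+s)^2}{\ep}\Big(\frac{2\la_1}{s^2}+\tr C\Big)
=(1+o(1))(1+\eta)(1+s)^3\,\frac{\tr C}{\ep}.
\]
Run this mechanism with budget $(1-\eta)\ep$. Independently, run the first mechanism on
the coordinates $j>d$ with budget $\eta\ep$. The pair is $\ep$-DP, and its objective is a
sum of two empirical risks on the product space. Therefore
\[
\limsup_{n\to\infty}nR_n\le\frac{1+\eta}{1-\eta}(1+s)^3\,\frac{\tr C}\ep
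+\frac{4(1+\eta)}{\eta\ep}\sum_{j>d}\la_j .
\]
Let $d\uparrow\dim\mcH$ and then $\eta\to0$.
\end{proof}

\begin{remark}
The failure in part (2) need not be forced by privacy itself. Add independent Laplace
noise of scale $2/(n\ep_j)$ to $\bar w_j$ for $j\le n$, where $\ep_j^2\propto\sqrt{\la_j}$
and $\sum_j\ep_j^2=\ep^2$ (compare \citealp{LR}). This is $\ep$-DP by the Cauchy--Schwarz
inequality, and its risk is at most $8(\sum_{j\le n}\sqrt{\la_j})^2/(n\ep)^2+\la_{n+1}$.
For $\la_j=1/\{j\log(j+1)\}$ the risk is $o(1/n)$. On this ellipsoid negligible noise is
possible, yet the noise of every empirical risk is of larger order than $n^{-1/2}$ on some
databases.
\end{remark}

\section{DP Functional Principal Components}\label{s:pca}

Let $C$ be trace class, $\dim\mcH\ge2$ and $\mcX=\{x:\|x\|_C\le1\}$. Let $\hat P$ be the
projection onto the $k$ leading eigenvectors of $\hat S=n^{-1}\sum_iX_i\otimes X_i$. We
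work in the Hilbert space of Hilbert--Schmidt operators. On that space $C\otimes C$ has
eigenvalues $\la_i\la_j$, so it is trace class, and
$\|x\otimes x\|_{C\otimes C}=\|x\|_C^2\le1$.

By Example \ref{ex:mean}, the mechanism of Theorem \ref{thm:clt} can be applied to the
mean $\hat S$. Let $\tilde S$ be the self-adjoint part of its output, and let $\tilde P$
project onto $k$ leading eigenvectors of $\tilde S$, with ties broken measurably.

\begin{thm}\label{thm:pca}
Suppose that $\hat S\to S$, where $S$ has an orthonormal eigenbasis $u_j$ with eigenvalues
$s_j$, and $\min_{i\le k}s_i>\sup_{j>k}s_j$. Let $(d,r)$ satisfy \eqref{eq:dr} for the
eigenvalues of $C\otimes C$. Then $\tilde P$ is the release of a symmetric $\ep$-DP
mechanism of order $r$, and
\[
\sqrt{n\kappa_r}\,(\tilde P-\hat P)\dto
\sum_{i\le k<j}\frac{\langle Zu_i,u_j\rangle}{s_i-s_j}\,(u_i\otimes u_j+u_j\otimes u_i),
\]
where $Z$ is the self-adjoint part of an $N(0,12\ep^{-1}C\otimes C)$ operator. For $k=1$,
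Corollary \ref{cor:lower} applies to $T=\hat P$ with $\gamma_0=1/2$, so no symmetric
mechanism of order $r$ has a better rate.
\end{thm}
\begin{proof}
Theorem \ref{thm:clt} gives $\sqrt{n\kappa_r}(\tilde S-\hat S)\dto Z$. For self-adjoint
$A$ near $S$, the leading projection is $(2\pi\mathrm i)^{-1}\oint(z-A)^{-1}dz$, over a
fixed contour that encloses $s_1,\dots,s_k$ and no other point of the spectrum of $S$. By
the resolvent identity this map is continuously differentiable in Hilbert--Schmidt norm.
Its derivative at $S$ in the direction $Z$ is
$(2\pi\mathrm i)^{-1}\oint(z-S)^{-1}Z(z-S)^{-1}dz$, and computing residues gives the
stated sum. The delta method proves the limit.

For the lower bound, take nonzero $x,x'\in\mcX$ of equal norm at angle $\pi/4$. If a
fraction $p$ of the records equal $x$ and the rest equal $x'$, the leading eigenvector
makes the angle $\phi(p)=\frac12\arg\{p+\mathrm i(1-p)\}\in[0,\pi/4]$ with $x$. Here
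$|\phi'|\ge1/2$. The projections at $p$ and $p'$ are therefore at distance
$\sqrt2\,|\sin(\phi(p)-\phi(p'))|\ge|p-p'|/2$.
\end{proof}

\section{Discussion}\label{s:disc}

We have shown that the non-negligible noise in the CLT of \citet{AKRS} comes from summing
the loss over single records. No change of loss, base measure or post-processing removes
it. Terms that involve $r$ records reduce the variance by a factor of order $r$, and for
symmetric objectives this is the most that can be gained.

Some gaps remain. For objectives that are not symmetric we know only that the gain is
between $r$ and $r^2$. Our lower bounds hold on average along a segment, for almost every
two-point population, or in the worst case. They do not cover iid sampling from a
prescribed family of atomless distributions. In infinite dimensions, we prove that the rate
$\sqrt{nr}$ is attained only in the range \eqref{eq:dr}. Theorem \ref{thm:trace}
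determines the constant as $\tr C/\la_1\to\infty$, but only within a factor of four for a
fixed $C$. Finally, we have not studied the cost of sampling from these mechanisms.

\end{document}
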